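\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\textnormal{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\bj}{\mathbf{j}}

\title{Split First or Partial Out First? Inference with Learned Instruments and Many Control Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Split-sample instrumental variables methods divide the observations first and remove the control variables afterwards. With $p_x$ controls whose coefficients are unrestricted, this costs $2p_x$ degrees of freedom. We ask whether one can pay only once, by removing the controls from the full sample and then dividing the residual space into a training subspace and a test subspace. When $p_x$ is proportional to $n$ and the errors are not Gaussian, the answer has a sharp threshold. If the training dimension is $o(\sqrt n)$, a random division, with a little noise added to the training data, gives valid inference for every first-stage method that does not concentrate on a few observations. If the training dimension is of larger order than $\sqrt n$ and the errors are skewed, then for generic controls no division improves on splitting the observations: any that saves a fixed fraction of $n$ degrees of freedom admits a first stage whose null rejection probability tends to one. The threshold becomes $n^{1-1/k}$ when the first non-Gaussian mixed cumulant has order $k+1$. Ridge regression escapes the obstruction and can use any training dimension $o(n)$.
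\end{abstract}

\section{Introduction}

Empirical studies of treatment effects increasingly build their instruments with flexible prediction methods. The usual protection against overfitting is to fit the first stage on one subsample and conduct inference on another (see, e.g., Angrist and Krueger (1995), Dufour and Jasiak (2001), Belloni et al.\ (2012), and Chen, Chen, and Lewis (2020)). The attraction of this device is that the test is valid whatever method produced the instrument.

Many control variables interfere with it. Chen, Feng, Galvao, and Ge (2025) point out that partialling out many controls spreads each error over the whole sample, so that leaving an observation out no longer yields independence. Their two-step ridge estimator accordingly splits the sample first and removes the controls second. They shrink the coefficients on the controls and assume that these have bounded norm. If the coefficients are unrestricted, the $p_x$ controls have to be removed from each subsample separately. Only $n-2p_x$ degrees of freedom then remain for the two stages together, and none remain if $p_x\ge n/2$.

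This paper asks whether the controls really have to be paid for twice. One could remove them once and divide the $(n-p_x)$-dimensional residual space into two orthogonal subspaces, one to learn the instrument and one to test. With Gaussian errors the two parts are independent, and nothing is lost. With other errors they are only uncorrelated. What matters is whether a first stage can exploit the remaining dependence, and whether a careful choice of subspaces can prevent this.

We answer both questions for $p_x/n\to\tau_x\in(0,1)$. Let $m$ and $\ell$ be the training and test dimensions, with $\ell$ proportional to $n$. First, if $m=o(\sqrt n)$, one payment is enough: a random split of the residual space is valid for arbitrary first stages and has $m+\ell=n-p_x$. Second, if $m/\sqrt n\to\infty$, the errors are skewed and the controls are generic, then every split that is valid for arbitrary first stages satisfies
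\[
m+\ell\le n-2p_x+o(n).
\]
Splitting the observations is therefore optimal in this range, and no valid split exists when $\tau_x\ge1/2$. Both statements extend to errors that agree with the Gaussian law to higher order. For symmetric errors with a nonzero mixed fourth cumulant the threshold is $n^{2/3}$. Third, linear first stages such as ridge regression need only one payment for every $m=o(n)$.

The negative result has two ingredients. A first stage that squares the training residuals, in the manner of the higher-moment instruments of Lewbel (1997), has a bias governed by one trace involving the two subspaces. The harder step is to bound this trace from below for all splits at once, since there are too many for a union bound. We show that when the trace is small, the two subspaces nearly lie in subspaces of total dimension about $n$ that can be described with $O(n^{3/2})$ bits. A union bound over these descriptions succeeds when $m$ exceeds a multiple of $\sqrt n$.

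Several literatures are related. Uncorrelated coordinates for residuals go back to Theil (1965) and Brown, Durbin, and Evans (1975). Ma, Navjeevan, and Salahub (2026) use such coordinates for a Lasso first stage under Gaussian sampling. Procedures that allow many controls together with a linear first stage are given by Koles\'ar (2013), Chao, Swanson, and Woutersen (2023), and Mikusheva and Sun (2024). Adding noise to the training data is an idea from selective inference (Tian and Taylor (2018), Rasines and Young (2023), and Leiner et al.\ (2025)), where results for errors of unknown law restrict the selection rule. Hall and Li (1993), Leeb (2013), Reeves (2017), and Steinberger and Leeb (2018) study the approximate Gaussian behavior of projections, but not of a direction chosen from the conditioning data.

The closest antecedent of our negative result is the Darmois--Skitovich theorem (see Kagan, Linnik, and Rao (1973)). It says that \emph{exactly} independent linear forms in independent non-Gaussian variables have disjoint supports, which for generic controls gives $m+\ell\le n-2p_x$. Inference needs only the asymptotic normality of one learned direction, and we determine when this much weaker requirement forces the same conclusion. To our knowledge, neither the thresholds nor a lower bound covering all splits has appeared before.

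Section \ref{sec:model} describes the model and Section \ref{sec:estimator} the class of estimators. Section \ref{sec:theory} states the main results, Section \ref{sec:inference} draws their consequences for confidence sets, and Section \ref{sec:conclusion} concludes. The Appendix contains the proofs.

\section{Model}\label{sec:model}

We use the linear model of Chen, Feng, Galvao, and Ge (2025),
\begin{align}
y_i&=\alpha d_i+\gamma_x^\top X_i+\epsilon_i,\\
d_i&=\Upsilon_i+v_i,\qquad \Upsilon_i=\gamma_z^\top Z_i,\qquad i=1,\dots,n,
\end{align}
where $d_i$ is a scalar treatment, $X_i$ contains $p_x$ controls, and $Z_i$ contains the excluded instruments and the controls. The parameter of interest is $\alpha$. We write $y,d,\Upsilon,\epsilon,v,X,Z$ for the stacked variables and condition on the design $(X,Z)$.

The coefficients $\gamma_x$ and $\gamma_z$ are unrestricted, so the instruments may be weak or irrelevant, and their number may exceed $n$. We assume that $X$ has rank $p_x<n$. The \emph{residual space} is $\mR=\{u\in\R^n:X^\top u=0\}$, and $M$ is the orthogonal projection onto it.

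\section{The estimator}\label{sec:estimator}

This section describes a class of two-step procedures that contains both orders of splitting and partialling out.

A \emph{split} is a pair of orthogonal subspaces $V_1,V_2\subset\mR$, of dimensions $m$ and $\ell$, with projections $P_1$ and $P_2$. It may depend on the design and on independent randomization. The inclusion $V_2\subset\mR$ removes $\gamma_x$ from the test. The inclusion $V_1\subset\mR$ makes the learned instrument invariant to the coefficients on the controls in the treatment equation.\footnote{A first stage that penalizes the controls, as in Chen, Feng, Galvao, and Ge (2025), gives up this invariance. Its quality then depends on those coefficients, and it lies outside our class.} Two splits are of particular interest.
\begin{itemize}
\item The \emph{observation split} divides the sample into sets of sizes $n_1,n_2>p_x$ and lets $V_j$ consist of the vectors in $\mR$ supported on the $j$th set. For generic controls, $m+\ell=n-2p_x$.
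\item The \emph{random residual split} draws $V_1$ uniformly among the $m$-dimensional subspaces of $\mR$ and lets $V_2$ be its orthogonal complement in $\mR$. Here $m+\ell=n-p_x$.
\end{itemize}

In the first step, let the columns of $U$ be an orthonormal basis of $V_1$, fix $s\ge0$, and form the training data
\begin{equation}
Y=U^\top d+sG,\qquad G\sim N(0,I_m),
\end{equation}
where $G$ is drawn by the analyst. A \emph{learner} is any measurable map from the design, the split, $Y$ and an independent seed to a unit vector $w\in V_2$. For example, ridge regression gives $w=\widehat d/\|\widehat d\|$ with
\begin{equation}\label{eq:ridge}
\widehat d=P_2Z(Z^\top P_1Z+\eta_zI)^{-1}Z^\top UY .
\end{equation}
In the second step, the estimator is $\widehat\alpha=w^\top y/w^\top d$, and the statistic for $H_0:\alpha=\alpha_0$ is
\begin{equation}
T(\alpha_0)=\frac{w^\top(y-\alpha_0d)}{\widehat\sigma(\alpha_0)},\qquad
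\widehat\sigma^2(\alpha_0)=\frac{\|M(y-\alpha_0d)\|^2}{n-p_x}.
\end{equation}

A sequence of learners is \emph{diffuse} if $\|w\|_\infty\overset{p}{\to}0$. This is the usual Lindeberg condition, which is needed even for a nonrandom instrument. A sequence of splits is \emph{valid} if $T(\alpha)\overset{d}{\to}N(0,1)$ for every diffuse learner. It \emph{breaks down} if $|T(\alpha)|\overset{p}{\to}\infty$ for some diffuse learner.

\section{Theoretical results}\label{sec:theory}

We first list the assumptions and then determine which splits are valid. Throughout, $k\ge2$ is a fixed integer, $\circ$ is the entrywise product, and $P^{\circ k}$ is the entrywise power. The training leverages are $h_i=(P_1)_{ii}$.

\subsection{Assumptions}

\begin{assumption}\label{a:errors}
The pairs $(\epsilon_i,v_i)$ are i.i.d.\ and independent of the design. Their law does not depend on $n$. Both components have mean zero, positive variance and finite moments of order $4k$. We write $\sigma^2=\E\epsilon_i^2$.
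\end{assumption}

Assumption \ref{a:errors} allows any degree of endogeneity, and the errors may be discrete. It imposes homoskedasticity. If $\E\epsilon_iv_i$ varied with $i$, the two parts of a residual split could be correlated even with Gaussian errors.

Define the mixed cumulants $\kappa_j$ by the formal expansion
\begin{equation}\label{eq:cum}
\frac{\E[\epsilon_ie^{tv_i}]}{\E[e^{tv_i}]}=\sum_{j\ge1}\kappa_j\frac{t^j}{j!}.
\end{equation}
Thus $\kappa_1=\E\epsilon_iv_i$, $\kappa_2=\E\epsilon_iv_i^2$ and $\kappa_3=\E\epsilon_iv_i^3-3\kappa_1\E v_i^2$.

\begin{assumption}\label{a:cum}
$\kappa_j=0$ for $2\le j<k$.
\end{assumption}

Assumption \ref{a:cum} is empty for $k=2$, the leading case, and we call the errors skewed if $\kappa_2\ne0$. It holds with $k=3$ if $(\epsilon_i,v_i)$ and $-(\epsilon_i,v_i)$ have the same law. It holds for every $k$ if the errors are jointly Gaussian.

\begin{assumption}\label{a:X}
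$p_x/n\to\tau_x\in(0,1)$ and $X=\widetilde X\Sigma^{1/2}$, where $\Sigma$ is nonsingular and the entries of $\widetilde X$ are i.i.d.\ from a fixed centered sub-Gaussian law with a bounded density.
\end{assumption}

Assumption \ref{a:X} is what we mean by generic controls. It places no bounds on the eigenvalues of $\Sigma$. Some such condition is needed for the lower bound: if the controls are dummies for small groups, splitting by group pays for each control only once.

\subsection{Asymptotic results}

The results involve two quantities determined by the split,
\[
\mL_k=\sum_{i=1}^nh_i^k,\qquad \Lambda_k=\tr\bigl(P_2P_1^{\circ k}\bigr).
\]
Since $P_1^{\circ k}$ is positive semidefinite, $0\le\Lambda_k\le\mL_k$. The first theorem shows that a small $\mL_k$ protects against every learner. Let $d_W$ denote the Wasserstein-1 distance.

\begin{theorem}\label{thm:valid}
Let Assumptions \ref{a:errors} and \ref{a:cum} hold, and let $s>0$. There is a constant $C$, depending only on $k$, $s$ and the law of the errors, such that for every design, every split with $\mL_k\le1$, and every learner,
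\[
d_W\bigl(w^\top\epsilon/\sigma,\,N(0,1)\bigr)\le C\bigl(\mL_k^{1/(2k)}+\E\|w\|_\infty\bigr).
\]
\end{theorem}

Theorem \ref{thm:valid} asks for no stability, continuity or rate of convergence from the learner. The constant $s$ may be any fixed positive number. The next result shows that a large $\Lambda_k$ can always be exploited, with or without added noise.

\begin{theorem}\label{thm:leak}
Let Assumptions \ref{a:errors} and \ref{a:cum} hold with $\kappa_k\ne0$, and let $s\ge0$. Every sequence of splits with $\Lambda_k\to\infty$ breaks down.
\end{theorem}

The learner in Theorem \ref{thm:leak} is a polynomial one, tailored to the data generating process. For $k=2$ and $\Upsilon=0$, it essentially squares the entries of $UY$, centers them, and projects the result onto $V_2$.

The observation split has $\Lambda_k=0$, because its two subspaces have disjoint supports. One might hope to find other splits with small $\Lambda_k$ that waste fewer dimensions. Our main result rules this out.

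\begin{theorem}\label{thm:twice}
Let Assumption \ref{a:X} hold and fix $\delta\in(0,1)$. There are constants $c,C>0$ such that, with probability tending to one, every split with
\[
m\ge C\sqrt n,\qquad \ell\ge\delta n,\qquad m+\ell\ge n-2p_x+\delta n
\]
satisfies $\Lambda_k\ge c\,m^k/n^{k-1}$.
\end{theorem}

The event in Theorem \ref{thm:twice} covers all splits simultaneously, including those chosen after inspecting the design. Together, the three theorems answer the question posed in the Introduction.

\begin{corollary}\label{cor:main}
Let Assumptions \ref{a:errors}--\ref{a:X} hold, and let $s>0$.
\begin{enumerate}
\item[(i)] If $m=o(n^{1-1/k})$, the random residual split is valid, with $m+\ell=n-p_x$.
\item[(ii)] The observation split is valid whenever it exists, with $m+\ell=n-2p_x$.
\item[(iii)] Suppose that $\kappa_k\neq0$ and $m/n^{1-1/k}\to\infty$. For any fixed $\delta>0$, every sequence of splits with $\ell\ge\delta n$ and $m+\ell\ge n-2p_x+\delta n$ breaks down. If $\tau_x\ge1/2$, every sequence with $\ell\ge\delta n$ breaks down.
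\end{enumerate}
Part (i) holds for arbitrary $X$ with $\limsup p_x/n<1$.
\end{corollary}

With skewed errors, the order of the largest valid training dimension thus drops from $n$ to $\sqrt n$ as $\tau_x$ crosses one half.

\begin{remark}
Some smoothing is needed in Theorem \ref{thm:valid}. Suppose that $s=0$, $m=1$, and $\epsilon_i=v_i$ takes two values. For almost every training direction, the finitely many possible values of $Mv$ give different values of $Y$. A learner can then recover $P_2\epsilon$ and use it as the instrument.
\end{remark}

\begin{remark}
Requiring $w$ to be a combination of the columns of $P_2Z$ is no restriction when this matrix has rank $\ell$. Otherwise, Theorems \ref{thm:leak} and \ref{thm:twice} apply with $V_2$ replaced by its column space. It does matter that we condition on the design. If the excluded instruments were i.i.d.\ Gaussian given $X$ and the split, and the learner were not shown $P_2Z$, their randomness alone would justify the test. That argument is unavailable for the dummy instruments common in applications.
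\end{remark}

The obstruction comes from nonlinear first stages. The last result covers ridge regression \eqref{eq:ridge}, with any penalty that depends only on the design and the split.

\begin{theorem}\label{thm:ridge}
Let Assumption \ref{a:errors} hold, and let $s\ge0$. Suppose that $w=\widehat d/\|\widehat d\|$ with $\widehat d=QUY$, where $Q=P_2QP_1$ depends only on the design and the split. If
\[
\max_ih_i\to0\qquad\text{and}\qquad \max_i\E\widehat d_i^{\,2}\big/\E\|\widehat d\|^2\to0,
\]
then $T(\alpha)\overset{d}{\to}N(0,1)$.
\end{theorem}

The second condition is a form of diffuseness. For the random residual split with $\tau_x<1$, the first holds in probability whenever $m=o(n)$. Theorem \ref{thm:ridge} gives a reason to prefer a ridge first stage when the controls are numerous: it can be trained on far more of the data than a black box, without a second payment.

\section{Inference}\label{sec:inference}

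We now turn to confidence sets. Let $z_a$ be the upper $a/2$ quantile of the standard normal law, and let $\mathcal C=\{\alpha_0:|T(\alpha_0)|\le z_a\}$. Since $w$ does not depend on $\alpha_0$, computing $\mathcal C$ requires one run of the learner and the solution of one quadratic inequality.

\begin{corollary}\label{cor:ci}
For a diffuse learner in cases (i) and (ii) of Corollary \ref{cor:main}, or under the conditions of Theorem \ref{thm:ridge}, $P(\alpha\in\mathcal C)\to1-a$, whatever the strength of the instruments. In case (iii), there is a diffuse learner for which $P(\alpha\in\mathcal C)\to0$.
\end{corollary}

The test dimension governs precision. The ideal instrument $w\propto P_2\Upsilon$ has first-stage signal $\|P_2\Upsilon\|$. If, given $X$ and the split, $\Upsilon$ is a linear function of the controls plus centered i.i.d.\ terms of variance $\mu^2$, then $\E\|P_2\Upsilon\|^2=\mu^2\ell$. The second payment then inflates the standard error of this instrument by a factor of at least $\{(1-\tau_x)/(1-2\tau_x)\}^{1/2}$. The factor is $1.22$ at $\tau_x=0.25$ and $1.73$ at $\tau_x=0.4$.

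\section{Conclusion}\label{sec:conclusion}

With many unrestricted controls, the order of splitting and partialling out matters. Partialling out first is valid for arbitrary diffuse first stages when the training dimension is below $n^{1-1/k}$. Above this threshold, no linear split saves a fixed fraction of the degrees of freedom that splitting the observations gives up. Linear first stages are exempt.

The results are asymptotic, and we have not studied their finite sample accuracy. We have also not determined what happens when $m$ is of exact order $n^{1-1/k}$, or whether nonlinear transformations of the residuals can avoid the second payment.

\appendix
\section{Appendix}

In the proofs, $C$ denotes a constant that may change from line to line, $e_i$ is the $i$th unit vector, and $\|\cdot\|_F$ is the Frobenius norm. For a subspace $F$, $P_F$ is the orthogonal projection onto $F$. Under Assumption \ref{a:errors}, $\widehat\sigma^2(\alpha)=\epsilon^\top M\epsilon/(n-p_x)$ has mean $\sigma^2$ and variance at most $C/(n-p_x)$. Also $w^\top(y-\alpha d)=w^\top\epsilon$. It therefore suffices to study $w^\top\epsilon$, and we normalize $\sigma=1$.

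\subsection{Proof of Theorem \ref{thm:valid}}

We use Stein's method with one-coordinate conditional expectations, as is done for spin systems (see, e.g., Chatterjee (2010)).

\begin{proof}
Condition on the seed. Put $a_i=U^\top e_i/s$ and $b_i=\|a_i\|=h_i^{1/2}/s\le1/s$. Observing $Y$ is equivalent to observing $\sum_ia_iv_i+G$. Write $a_i^\top G=b_iN_i$ with $N_i$ standard normal, and let $\mF_i$ be generated by $Y$ and $(\epsilon_j,v_j)_{j\ne i}$.

Given the other errors, $Y$ reveals $a_iv_i+G$. The part of $G$ orthogonal to $a_i$ is independent of $(\epsilon_i,v_i,N_i)$. For functions of $(\epsilon_i,v_i,b_iN_i)$, conditioning on $\mF_i$ is thus the same as conditioning on $N_i+b_iv_i$. Set
\[
\chi_i=\epsilon_i-\kappa_1b_iN_i,\qquad
D_q=\max_i\bigl|\E[\,|\epsilon_i|^q\mid\mF_i]-\E|\epsilon_i|^q\bigr|.
\]
Lemma \ref{lem:scalar} below gives, for $q=2,3$,
\begin{equation}\label{eq:twobounds}
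\sum_i\E\bigl(\E[\chi_i\mid\mF_i]\bigr)^2\le C\mL_k,\qquad
\E D_q\le C\bigl(\mL_k^{1/(2k)}+\mL_k\bigr).
\end{equation}
For the second bound, we control the maximum of the terms $r_1$ in the lemma by their $\ell_{2k}$ norm, and that of the terms $r_2$ by their $\ell_1$ norm.

Let $S=w^\top\epsilon$ and $S_i=S-w_i\epsilon_i$. Both $w_i$ and $S_i$ are $\mF_i$-measurable. By Stein's method (Chen, Goldstein, and Shao (2011), Lemma 2.4), it suffices to bound $\E[Sf(S)-f'(S)]$ over functions with $|f|\le2$, $|f'|\le1$ and $|f''|\le2$.

Since $w\perp V_1$, we have $\sum_iw_ib_iN_i=(U^\top w)^\top G/s=0$. Hence $S=\sum_iw_i\chi_i$, and $\E[Sf(S)]=T_1+T_2-T_3$ with
\begin{align*}
T_1&=\sum_i\E[w_i\chi_if(S_i)],\\
T_2&=\sum_i\E[w_i\epsilon_i\{f(S)-f(S_i)\}],\\
T_3&=\kappa_1\sum_i\E[w_ib_iN_i\{f(S)-f(S_i)\}].
\end{align*}
Conditioning on $\mF_i$ and using the Cauchy--Schwarz inequality and \eqref{eq:twobounds}, we get $|T_1|\le C\mL_k^{1/2}$. Since $\sum_iw_i^2=1$,
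\[
|T_3|\le C\,\E\max_i|b_iN_i\epsilon_i|\le C\Bigl(\sum_ib_i^{2k}\Bigr)^{1/(2k)}\le C\mL_k^{1/(2k)}.
\]
For $T_2$, Taylor's formula gives $\sum_i\E[w_i^2\epsilon_i^2f'(S_i)]$ with an error of at most $\sum_i\E|w_i\epsilon_i|^3$. Replacing $\epsilon_i^2$ by one costs at most $\E D_2$. Replacing $f'(S_i)$ by $f'(S)$ then costs at most $2\sum_i\E|w_i|^3|\epsilon_i|$ and leaves $\E f'(S)$. Finally, conditioning on $\mF_i$ once more,
\[
\sum_i\E|w_i|^3(1+|\epsilon_i|^3)\le C\,\E\|w\|_\infty+\E D_3 .
\]
Collecting the terms and using $\mL_k\le1$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:scalar}
Let $(\epsilon,v)$ have the law of $(\epsilon_i,v_i)$, let $N$ be an independent standard normal variable, and let $0\le b\le1/s$. Put $S=N+bv$. Under Assumptions \ref{a:errors} and \ref{a:cum}:
\begin{enumerate}
\item[(i)] $\|\E[\epsilon-\kappa_1bN\mid S]\|_{L^2}\le Cb^k$;
\item[(ii)] for $q=2,3$, $\E[\,|\epsilon|^q\mid S]-\E|\epsilon|^q=r_1+r_2$ with $\|r_1\|_{L^{2k}}\le Cb$ and $\|r_2\|_{L^1}\le Cb^{2k}$.
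\end{enumerate}
\end{lemma}

\begin{proof}
The density of $S$ with respect to the standard normal law is $L(x)=\E e^{bvx-b^2v^2/2}$. By Jensen's inequality, $L\ge e^{-b^2\E v^2/2}\ge1/C$. The Hermite polynomials satisfy $e^{tx-t^2/2}=\sum_jt^jH_j(x)/j!$, and $\|H_j(N)\|_{L^{2k}}\le(2k-1)^{j/2}\sqrt{j!}$ by hypercontractivity (Janson (1997), Chapter 5). Consequently,
\begin{equation}\label{eq:hermite}
|c_j|\le(1+j)A\ \text{ for all }j\quad\Longrightarrow\quad
\Bigl\|\frac1{L(S)}\sum_j\frac{c_j}{j!}H_j(S)\Bigr\|_{L^{2k}}\le CA .
\end{equation}
Let $I=1\{|bv|\le1\}$.

For (i), the inequality $1-I\le|bv|^{2k}$ gives $\|(\epsilon-\kappa_1bN)(1-I)\|_{L^2}\le Cb^k$. By Bayes' formula, the generating function and its derivative in $t$,
\begin{align*}
L(x)\,\E[(\epsilon-\kappa_1bN)I\mid S=x]
&=\E\bigl[I\{\epsilon-\kappa_1b(x-bv)\}e^{bvx-b^2v^2/2}\bigr]\\
&=\sum_j\frac{c_j}{j!}H_j(x),\qquad c_j=b^j\E[I(\epsilon v^j-j\kappa_1v^{j-1})].
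\end{align*}
For $j\ge k$, use $|bv|^{j-k}I\le1$. For $j<k$, Assumption \ref{a:cum} and \eqref{eq:cum} give $\E[\epsilon v^j-j\kappa_1v^{j-1}]=0$, so we may replace $I$ by $I-1$ and use $1-I\le|bv|^{k-j}$. In both cases $|c_j|\le C(1+j)b^k$, and \eqref{eq:hermite} applies.

For (ii), let $\varphi=|\epsilon|^q-\E|\epsilon|^q$, $r_1=\E[\varphi I\mid S]$ and $r_2=\E[\varphi(1-I)\mid S]$. Then $\|r_2\|_{L^1}\le b^{2k}\E|\varphi|v^{2k}$, and the expectation is finite because $2k+3\le4k$. The coefficients of $Lr_1$ are $c_j=b^j\E[I\varphi v^j]$. They satisfy $|c_j|\le b\,\E|\varphi v|$, where for $j=0$ we use $\E\varphi=0$. Again \eqref{eq:hermite} applies.
\end{proof}

\subsection{Proof of Theorem \ref{thm:leak}}

\begin{proof}
Write $G=U^\top g$ with $g\sim N(0,I_n)$, and put $\widetilde v=v+sg$. The vector $\xi=UY-P_1\Upsilon=P_1\widetilde v$ is a function of $Y$.

Define the Appell polynomials by the formal expansion $\sum_rA_r(x)t^r/r!=e^{tx}/\E e^{t\widetilde v_i}$. For $1\le r\le k$, we have $\E A_r(\widetilde v_i)=0$ and, by \eqref{eq:cum}, $\E[\epsilon_iA_r(\widetilde v_i)]=\kappa_r$. For a tuple $\bj=(j_1,\dots,j_k)$, let $A_{\bj}=\prod_aA_{r_a}(\widetilde v_a)$, where $r_a$ counts the occurrences of $a$ in $\bj$. Let $\Xi_b$ be the $k$th Appell polynomial of the law of $\xi_b$, evaluated at $\xi_b$. Multiplying generating functions shows that $\Xi_b=\sum_{\bj}A_{\bj}\prod_t(P_1)_{bj_t}$. Thus $W=P_2\Xi$ is a function of $Y$, with
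\[
W_i=\sum_{\bj}B_{i,\bj}A_{\bj},\qquad B_{i,\bj}=\sum_b(P_2)_{ib}\prod_{t=1}^k(P_1)_{bj_t}.
\]
Direct calculation, with $\|P_1^{\circ k}\|\le1$ and $P_1P_2=0$, gives
\begin{gather}
\sum_{\bj}B_{i,\bj}^2=(P_2P_1^{\circ k}P_2)_{ii}\le1,\qquad
\sum_{i,\bj}B_{i,\bj}^2=\sum_iB_{i,(i,\dots,i)}=\Lambda_k,\label{eq:B1}\\
\sum_iB_{i,(i,\bj')}=0\quad\text{for every $(k-1)$-tuple }\bj'.\label{eq:B2}
\end{gather}

We use the following moment bound. Consider a linear combination of products of at most $k+1$ centered functions of distinct observations. Suppose that the functions come from a fixed finite list in $L^q$, and that each set of observations occurs in a bounded number of terms. Then the $L^q$ norm is at most $C$ times the Euclidean norm of the coefficients. For $q=2$ this follows from orthogonality. For $q=4$, group the terms by their largest index, apply Burkholder's inequality, and use induction on the number of factors. With \eqref{eq:B1}, it gives
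\begin{equation}\label{eq:W}
\E\|W\|^2\le C\Lambda_k,\qquad \E\sum_iW_i^4\le C\Lambda_k .
\end{equation}

Now consider $\epsilon^\top W=\sum_{i,\bj}B_{i,\bj}\epsilon_iA_{\bj}$. If $i$ occurs $r\ge0$ times in $\bj$, write $\epsilon_iA_r(\widetilde v_i)$ as its mean $\kappa_r$ plus a centered term, where $\kappa_0=0$. The centered terms contribute $O_p(\Lambda_k^{1/2})$ by the moment bound. By Assumption \ref{a:cum}, only the means with $r=1$ and $r=k$ remain. Those with $r=k$ sum to $\kappa_k\Lambda_k$. By \eqref{eq:B2}, those with $r=1$ sum to
\[
k\kappa_1\sum_{\bj'}A_{\bj'}\sum_{i\notin\bj'}B_{i,(i,\bj')}
=-k\kappa_1\sum_{\bj'}A_{\bj'}\sum_{i\in\bj'}B_{i,(i,\bj')} .
\]
The last inner sum has at most $k-1$ terms, so this is also $O_p(\Lambda_k^{1/2})$. Hence
\[
\epsilon^\top W=\kappa_k\Lambda_k+O_p(\Lambda_k^{1/2}).
\]

It remains to normalize $W$. Since $\ell\ge\Lambda_k\to\infty$, there is a nonrandom unit vector $w^0\in V_2$ with $\|w^0\|_\infty\to0$. Indeed, a standard Gaussian vector in $V_2$ has squared norm $\ell(1+o_p(1))$, and the expected sum of the fourth powers of its entries is at most $3\ell$. Let $\widetilde w=W/\Lambda_k^{1/2}\pm w^0$, with the sign chosen so that the two summands have nonnegative inner product. By \eqref{eq:W}, $1\le\|\widetilde w\|=O_p(1)$ and $\|\widetilde w\|_\infty\overset{p}{\to}0$. Also $\epsilon^\top\widetilde w=\kappa_k\Lambda_k^{1/2}+O_p(1)$. The learner $w=\widetilde w/\|\widetilde w\|$ is therefore diffuse, and $|w^\top\epsilon|\overset{p}{\to}\infty$.
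\end{proof}

\subsection{Proof of Theorem \ref{thm:twice}}

\begin{proof}
Let $\theta=\min(\delta,\tau_x)/4$, and let $\eta$ be the constant that Lemma \ref{lem:generic} below provides for this $\theta$. Apply Lemma \ref{lem:sep} with parameters $\theta$ and $\eta\delta$ to obtain $c$, $C_0$ and the families $\mS_n$. Put $C=2(C_0+1)$, and work on the event of Lemma \ref{lem:generic} for these families.

Suppose that a split has $m\ge C\sqrt n$, $\ell\ge\delta n$ and $\Lambda_k\le cm^k/n^{k-1}$. Lemma \ref{lem:sep} gives $F_1,F_2\in\mS_n$ with
\[
\dim F_1+\dim F_2\le(1+\theta)n,\quad
\tr\{P_1(I-P_{F_1})\}\le\eta m,\quad
\tr\{P_2(I-P_{F_2})\}\le\eta\ell .
\]
For large $n$, Lemma \ref{lem:generic} applies to both $V_1$ and $V_2$. It gives $\dim F_1\ge p_x+m-\theta n$ and $\dim F_2\ge p_x+\ell-\theta n$. Hence $m+\ell\le n-2p_x+3\theta n<n-2p_x+\delta n$.
\end{proof}

The first auxiliary result is deterministic and does not involve the controls.

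\begin{lemma}\label{lem:sep}
Fix $\theta,\eta\in(0,1)$. There are constants $c,C_0>0$ and nonrandom families $\mS_n$, each of at most $\exp(C_0n^{3/2})$ subspaces of $\R^n$, with the following property. If subspaces $V_1,V_2$ of $\R^n$ satisfy $m\ge C_0\sqrt n$ and $\Lambda_k\le cm^k/n^{k-1}$, then there are $F_1,F_2\in\mS_n$ such that
\[
\dim F_1+\dim F_2\le(1+\theta)n,\quad
\tr\{P_1(I-P_{F_1})\}\le\eta m,\quad
\tr\{P_2(I-P_{F_2})\}\le\eta n .
\]
\end{lemma}

\begin{proof}
Choose $b\in(0,1)$ so that a product of $k-1$ independent $N(0,\eta/4)$ variables lies in $[-2b,2b]$ with probability at most $\theta/10$. Put $\lambda=\eta b^2/8$, and choose $c,\rho\in(0,b)$ with $c+3\rho^2\le\eta\lambda/16$. Let $r=\lceil R\sqrt n\rceil$, where the constant $R$ is chosen in Step 2. We take $C_0\ge R+1$, so that $r\le m$. Define
\[
q_i=1+\lfloor nh_i/m\rfloor,\qquad J=\{i:nh_i/m<\eta/4\},\qquad B=\{i:q_i>4/\theta\}.
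\]
Since $\sum_ih_i=m$, we have $\sum_iq_i\le2n$ and $|B|\le\theta n/2$.

\emph{Step 1: two discrete random vectors.} With independent $g_1,\dots,g_k\sim N(0,I_n)$, let
\[
x^0=(n/m)^{(k-1)/2}\,(P_1g_1)\circ\cdots\circ(P_1g_{k-1}),\qquad z^0=P_2g_k .
\]
Round each $x^0_i$ to an adjacent point of the grid $\rho\mathbb Z$, and each $z_i^0$ to an adjacent point of $\rho q_i^{-(k-1)/2}\mathbb Z$. The roundings are random, unbiased and conditionally independent. Call the resulting independent vectors $x$ and $z$. Their second moment matrices are
\[
\Sigma_x=(nP_1/m)^{\circ(k-1)}+\Delta_x,\qquad \Sigma_z=P_2+\Delta_z,
\]
where $\Delta_x$ and $\Delta_z$ are diagonal, with nonnegative entries at most $\rho^2$ and $\rho^2q_i^{1-k}$, respectively. Let $\Gamma=\Sigma_x\circ\Sigma_z$. It differs from $(nP_1/m)^{\circ(k-1)}\circ P_2$ by a diagonal matrix with entries in $[0,3\rho^2]$. Therefore
\begin{equation}\label{eq:trGamma}
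\tr(P_1\Gamma)\le(n/m)^{k-1}\Lambda_k+3\rho^2m\le\eta\lambda m/16 .
\end{equation}
If a realization of $x$ or $z$ has integer coordinates $t_i$ in units of its grid, call $\sum_it_i^2/q_i^{k-1}$ its \emph{size}. The expected size is at most $2n/\rho^2$.

\emph{Step 2: a sketch of $\Gamma$.} Let $K_x$ and $K_z$ be the empirical second moment matrices of $r$ independent copies of $x$ and of $z$. Put $K=K_x\circ K_z$. This matrix is positive semidefinite, and $\E K=\Gamma$. For $i,j\notin B$, the entries $(K_x)_{ij}$ and $(K_z)_{ij}$ are independent, with variances at most $C/r$. Hence
\[
\operatorname{Var}(K_{ij})\le C\bigl\{(\Sigma_x)_{ij}^2/r+(\Sigma_z)_{ij}^2/r+1/r^2\bigr\}.
\]
For such $i,j$ we have $|n(P_1)_{ij}/m|\le4/\theta$. Since $\|nP_1/m\|_F^2=n^2/m$, it follows that $\sum_{i,j\notin B}(\Sigma_x)_{ij}^2\le Cn^2/m$. Also $\|\Sigma_z\|_F^2\le4n$. Using $r\le m\le n$, we obtain
\[
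\E\sum_{i,j\notin B}(K_{ij}-\Gamma_{ij})^2\le Cn^2/r^2\le Cn/R^2,
\]
where $C$ depends only on $k$ and $\theta$. Choose $R$ so that the right side is at most $\lambda^2n/16$. By \eqref{eq:trGamma} and three applications of Markov's inequality, we can fix a realization in which
\begin{equation}\label{eq:K}
\tr(P_1K)\le\eta\lambda m/4,\qquad \sum_{i,j\notin B}(K_{ij}-\Gamma_{ij})^2\le\lambda^2n/4,
\end{equation}
and the $2r$ vectors have total size at most $16rn/\rho^2$.

\emph{Step 3: the subspace $F_1$.} Let $\Pi_J$ be the projection onto the coordinates in $J$, and put $A=\Pi_J+K/\lambda$. Let $F_1$ be spanned by the eigenvectors of $A$ with eigenvalue at most $1/2$. Then $I-P_{F_1}\preceq2A$, so
\[
\tr\{P_1(I-P_{F_1})\}\le2\sum_{i\in J}h_i+2\tr(P_1K)/\lambda\le\eta m .
\]
Every unit vector $u\in F_1$ satisfies $u^\top Ku\le\lambda/2$ and $\|\Pi_Ju\|^2\le1/2$.

\emph{Step 4: the subspace $F_2$.} Let $F'$ consist of the vectors in $F_1$ that vanish on $B$. By Step 3, \eqref{eq:K} and $\|P_{F'}\|_F\le\sqrt n$, we have $\tr(P_{F'}\Gamma)\le\lambda n$. Draw one more copy of $x$, and let $D=\operatorname{diag}(x)$. Since $\Sigma_x\circ P_2\preceq\Gamma$,
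\[
\E\|P_2DP_{F'}\|_F^2=\tr\{P_{F'}(\Sigma_x\circ P_2)\}\le\lambda n .
\]
Let $B'=\{i\notin J:|x_i|<b\}$. For $i\notin J$, $x_i^0$ is a product of $k-1$ independent centered normal variables of variance at least $\eta/4$, and $|x_i-x_i^0|\le b$. Thus $\E|B'|\le\theta n/10$. By Markov's inequality, we can fix a realization of size at most $8n/\rho^2$ with
\[
\|P_2DP_{F'}\|_F^2\le4\lambda n,\qquad |B'|\le\theta n/2 .
\]
Let $F''$ consist of the vectors in $F'$ that vanish on $B'$. A unit vector $u\in F''$ has at least half of its squared norm outside $J\cup B'$, so $\|Du\|^2\ge b^2/2$. The subspace $DF''$ therefore has dimension $\dim F''\ge\dim F_1-\theta n$, and its projection is at most $(2/b^2)DP_{F''}D$. Let $F_2$ be the orthogonal complement of $DF''$. Then $\dim F_1+\dim F_2\le(1+\theta)n$ and
\[
\tr\{P_2(I-P_{F_2})\}\le8\lambda n/b^2=\eta n .
\]

\emph{Step 5: counting.} The subspaces $F_1$ and $F_2$ are determined by $J$, by $q$, and by $2r+1$ integer vectors of total size at most $t^*=24rn/\rho^2$. There are at most $2^n$ choices of $J$ and $4^n$ choices of $q$. Given $q$, the number of choices of the integer vectors is at most
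\[
e^{t^*}\Bigl(\prod_i\sum_{t\in\mathbb Z}e^{-t^2/q_i^{k-1}}\Bigr)^{2r+1}
\le e^{t^*}\Bigl(3^n\prod_iq_i^{(k-1)/2}\Bigr)^{2r+1}.
\]
The arithmetic--geometric mean inequality gives $\prod_iq_i\le2^n$. The total is thus at most $\exp(Crn)$. Let $\mS_n$ contain all the subspaces obtained from such data, and enlarge $C_0$ accordingly.
\end{proof}

The second auxiliary result shows that a subspace from a small family must pay for the controls before it can approximate part of $\mR$.

\begin{lemma}\label{lem:generic}
Let Assumption \ref{a:X} hold and fix $\theta\in(0,\tau_x)$. There is $\eta\in(0,1)$ with the following property. For any $C_0>0$ and any nonrandom families $\mS_n$ of at most $\exp(C_0n^{3/2})$ subspaces, with probability tending to one,
\[
\tr\{P_V(I-P_F)\}\le\eta\dim V\quad\Longrightarrow\quad\dim F\ge p_x+\dim V-\theta n
\]
for all $F\in\mS_n$ and all subspaces $V\subset\mR$ with $\dim V\ge2(C_0+1)\sqrt n$.
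\end{lemma}

\begin{proof}
The space $\mR$ does not depend on $\Sigma$, so take $X=\widetilde X$. There is a constant $K\ge1$ such that $\|X\|\le K\sqrt n$ with probability tending to one (Vershynin (2010), Theorem 5.39), and we work on this event. Put $j=\lceil(C_0+1)\sqrt n\rceil$ and $f=\lfloor p_x-\theta n/4\rfloor$. For each $F\in\mS_n$, fix a subspace $F^0\subset F$ of dimension $\min(\dim F,f)$.

We first show that, for a small constant $\beta\in(0,1)$ and with probability tending to one,
\begin{equation}\label{eq:nosmall}
\text{no $F^0$ has a $j$-dimensional subspace on which }\|X^\top u\|\le\beta\sqrt n\,\|u\|.
\end{equation}
The orthonormal $j$-frames in $F^0$ have a $\beta\sqrt j$-net in the Frobenius norm, consisting of at most $(3/\beta)^{fj}$ such frames. If \eqref{eq:nosmall} fails for $F$, some frame $O$ in the net has $\|X^\top O\|_F\le(1+K)\beta\sqrt{nj}$.

For fixed $O$, the map $X\mapsto X^\top O$ is an orthogonal projection of $\R^{np_x}$ onto $\R^{p_xj}$. Any $N$-dimensional orthogonal projection of a vector with independent entries of bounded density has density at most $C^N$ (Rudelson and Vershynin (2015), Theorem 1.1). Multiplying by the volume of the ball bounds the probability for one $O$ by $(C\beta)^{p_xj}$. Hence \eqref{eq:nosmall} fails for a given $F$ with probability at most
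\[
(3/\beta)^{fj}(C\beta)^{p_xj}\le(C\beta^{\theta/4})^{nj}\le e^{-nj},
\]
once $\beta$ is small enough. This choice does not depend on $C_0$. A union bound over $\mS_n$ proves the claim.

Set $\eta=\theta\beta^2/(16K^2)$, and suppose that $V$ and $F$ satisfy the premise of the lemma. Let $V'$ be spanned by the eigenvectors of the compression of $I-P_F$ to $V$ with eigenvalue at most $\beta^2/(4K^2)$. Then $\dim V'\ge(1-\theta/4)\dim V\ge j$ for large $n$. A unit vector $u\in V'$ has $\|P_Fu\|\ge1/2$. Since $X^\top u=0$,
\[
\|X^\top P_Fu\|=\|X^\top(I-P_F)u\|\le\beta\sqrt n/2\le\beta\sqrt n\,\|P_Fu\| .
\]
Thus $P_FV'$ has dimension $\dim V'$, and by \eqref{eq:nosmall} it meets $F^0$ in dimension less than $j$. This excludes $F^0=F$. So $\dim F^0=f$ and $f+\dim V'-\dim F<j$. For large $n$,
\[
\dim F>p_x+\dim V-\theta n/2-1-j\ge p_x+\dim V-\theta n.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:ridge}}

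\begin{proof}
With $\widetilde v$ as in the proof of Theorem \ref{thm:leak}, $\widehat d=Q(\Upsilon+\widetilde v)$. Rescale $Q$ so that
\[
\E\|\widehat d\|^2=\|Q\Upsilon\|^2+\operatorname{Var}(\widetilde v_i)\|Q\|_F^2=1 .
\]
The second condition of the theorem forces $\ell\to\infty$, so $\widehat\sigma(\alpha)$ is consistent. From $Q=P_2QP_1$ we obtain
\[
\tr Q=0,\qquad Q_{ii}^2\le h_i\|Q^\top e_i\|^2,\qquad \|Qe_i\|^2\le Ch_i .
\]
Hence $\sum_iQ_{ii}^2$ and $\sum_i(Q^\top Q)_{ii}^2$ tend to zero. Up to errors that vanish in $L^2$, the numerator $\epsilon^\top\widehat d$ and the squared denominator $\|\widehat d\|^2$ therefore equal
\[
\epsilon^\top Q\Upsilon+\sum_{i\ne j}Q_{ij}\epsilon_i\widetilde v_j
\qquad\text{and}\qquad
1+2\Upsilon^\top Q^\top Q\widetilde v+\sum_{i\ne j}(Q^\top Q)_{ij}\widetilde v_i\widetilde v_j .
\]
Both expressions are affine in each pair $(\epsilon_i,\widetilde v_i)$. The coefficients of this pair have $L^4$ norms at most $C\iota_i^{1/2}$, where
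\[
\iota_i=(Q\Upsilon)_i^2+\|Q^\top e_i\|^2+\|Qe_i\|^2 .
\]
The hypotheses give $\sum_i\iota_i\le C$ and $\max_i\iota_i\to0$.

Replace the pairs one at a time by Gaussian pairs with the same covariance. By Lindeberg's argument, the expectation of any function of the two expressions with three bounded derivatives changes by at most $C\sum_i\iota_i^{3/2}\to0$. The tight sequence $(\epsilon^\top\widehat d,\|\widehat d\|^2)$ thus has the same subsequential limits as under Gaussian errors.

Under Gaussian errors, $P_2\epsilon$ is independent of $P_1\widetilde v$, so $\epsilon^\top\widehat d/\|\widehat d\|$ is exactly standard normal. Moreover, a nonnegative quadratic polynomial in Gaussian variables with mean one is below $t$ with probability at most $Ct^{1/2}$ (Carbery and Wright (2001)). No limit of $\|\widehat d\|^2$ has an atom at zero, and the continuous mapping theorem gives the result.
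\end{proof}

\subsection{Proofs of Corollaries \ref{cor:main} and \ref{cor:ci}}

\begin{proof}
For the random residual split, $h_i$ is $M_{ii}\le1$ times a beta variable with parameters $m/2$ and $(n-p_x-m)/2$. Hence $\E\mL_k\le Cn\{m/(n-p_x)\}^k$, and Theorem \ref{thm:valid}, applied conditionally on the split, gives part (i). The same representation shows that $\E\sum_ih_i^q\le Cn\{m/(n-p_x)\}^q$ for fixed $q$. Chi-square tail bounds give $\max_ih_i=O_p\{(m+\log n)/n\}$, which is the claim made after Theorem \ref{thm:ridge}.

For the observation split, $w$ is independent of the errors in the second subsample and is supported there. Part (ii) follows from the Berry--Esseen bound, conditionally on $w$.

In part (iii), Theorem \ref{thm:twice} gives $\Lambda_k\ge cm^k/n^{k-1}\to\infty$ with probability tending to one, and Theorem \ref{thm:leak} applies conditionally on the design and the split. If $\tau_x\ge1/2$, then $\ell\ge\delta n$ implies $m+\ell\ge n-2p_x+\delta n/2$ for large $n$.

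Corollary \ref{cor:ci} follows because $\alpha\in\mathcal C$ if and only if $|T(\alpha)|\le z_a$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Angrist, J. D. and A. B. Krueger (1995). Split-sample instrumental variables estimates of the return to schooling. \emph{Journal of Business \& Economic Statistics} 13, 225--235.

Belloni, A., D. Chen, V. Chernozhukov, and C. Hansen (2012). Sparse models and methods for optimal instruments with an application to eminent domain. \emph{Econometrica} 80, 2369--2429.

Brown, R. L., J. Durbin, and J. M. Evans (1975). Techniques for testing the constancy of regression relationships over time. \emph{Journal of the Royal Statistical Society B} 37, 149--192.

Carbery, A. and J. Wright (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Mathematical Research Letters} 8, 233--248.

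Chao, J. C., N. R. Swanson, and T. Woutersen (2023). Jackknife estimation of a cluster-sample IV regression model with many weak instruments. \emph{Journal of Econometrics} 235, 1747--1769.

Chatterjee, S. (2010). Spin glasses and Stein's method. \emph{Probability Theory and Related Fields} 148, 567--600.

Chen, J., D. L. Chen, and G. Lewis (2020). Mostly harmless machine learning: Learning optimal instruments in linear IV models. arXiv:2011.06158.

Chen, L. H. Y., L. Goldstein, and Q.-M. Shao (2011). \emph{Normal Approximation by Stein's Method}. Springer.

Chen, X., X. Feng, A. F. Galvao, and Y. Ge (2025). Treatment effects inference with high-dimensional instruments and control variables. arXiv:2503.20149.

Dufour, J.-M. and J. Jasiak (2001). Finite sample limited information inference methods for structural equations and models with generated regressors. \emph{International Economic Review} 42, 815--843.

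Hall, P. and K.-C. Li (1993). On almost linearity of low dimensional projections from high dimensional data. \emph{Annals of Statistics} 21, 867--889.

Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

Kagan, A. M., Yu. V. Linnik, and C. R. Rao (1973). \emph{Characterization Problems in Mathematical Statistics}. Wiley.

Koles\'ar, M. (2013). Estimation in an instrumental variables model with treatment effect heterogeneity. Working paper.

Leeb, H. (2013). On the conditional distributions of low-dimensional projections from high-dimensional data. \emph{Annals of Statistics} 41, 464--483.

Leiner, J., B. Duan, L. Wasserman, and A. Ramdas (2025). Data fission: Splitting a single data point. \emph{Journal of the American Statistical Association} 120, 135--146.

Lewbel, A. (1997). Constructing instruments for regressions with measurement error when no additional data are available, with an application to patents and R\&D. \emph{Econometrica} 65, 1201--1213.

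Ma, Y., M. Navjeevan, and B. Salahub (2026). Choosing the dictionary and penalty for IV-LASSO. arXiv:2609.07033.

Mikusheva, A. and L. Sun (2024). Weak identification with many instruments. \emph{Econometrics Journal} 27, C1--C28.

Rasines, D. G. and G. A. Young (2023). Splitting strategies for post-selection inference. \emph{Biometrika} 110, 597--614.

Reeves, G. (2017). Conditional central limit theorems for Gaussian projections. \emph{IEEE International Symposium on Information Theory}.

Rudelson, M. and R. Vershynin (2015). Small ball probabilities for linear images of high-dimensional distributions. \emph{International Mathematics Research Notices} 2015, 9594--9617.

Steinberger, L. and H. Leeb (2018). On conditional moments of high-dimensional random vectors given lower-dimensional projections. \emph{Bernoulli} 24, 565--591.

Theil, H. (1965). The analysis of disturbances in regression analysis. \emph{Journal of the American Statistical Association} 60, 1067--1079.

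Tian, X. and J. Taylor (2018). Selective inference with a randomized response. \emph{Annals of Statistics} 46, 679--710.

Vershynin, R. (2010). Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

\endgroup
\end{document}
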